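# Adaptive Neural Control with Desired Approximation at Finite Bit Rate: The Optimal Convergence Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking is studied for the scalar system $g(x)y^{(n)}=f(x)+u$, where $x=[y,\dots,y^{(n-1)}]^T$, the functions $f$ and $g$ are unknown and locally Lipschitz, and $g$ has no zeros. The desired state lies in a known box, and the $n$th derivative of the reference is bounded. A switching adaptive controller is designed whose neural network is driven by the desired trajectory alone. From any initial state, it keeps the filtered error within a prescribed, possibly vanishing, distance of its desired trajectory. Neither the sign of $g$ nor any bounding function is needed. The sensor monitors the error continuously, but sends only binary packets over an ideal channel. At a finite, plant-dependent average bit rate, the state error is made to decay as $O((\log^4t/t)^{1/\beta})$, with $\beta=\max\{n-1,(n+1)/2\}$. Conversely, no scheme of finite average bit rate can guarantee a given rate $o(t^{-1/\beta})$ for all such plants and references. The optimal exponent is therefore $1/\beta$, and only a logarithmic gap remains.

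**Keywords:** Desired approximation, adaptive neural control, prescribed performance, incremental adaptation, finite bit rate.

## 1. Introduction

Neural networks allow an adaptive controller to be designed without a regression model of the plant [1]. Their approximation property holds only on a compact set, and the measured state is not known in advance to stay there. Desired compensation [2] avoids the difficulty by evaluating the regressor on the reference, and a neural version was given in [3].

Sun and Zou [4] developed this idea, under the name desired approximation (DA), for a chain of integrators with a state-dependent input gain. Their main theorem assumes that the sign of the gain is known, together with bounding functions for the increments of both nonlinearities. It asserts boundedness, an ultimate bound on the filtered error after an unspecified time, and a mean-square bound on the output error. The bounds involve the ideal weights and the approximation errors, and they do not vanish with time.

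More is known when the controller receives the state continuously. Funnel and prescribed performance controllers enforce error bounds without a model [5, 6], and shrinking funnels give asymptotic tracking [7, 8]. In [9], asymptotic tracking with a continuous input is obtained for twice differentiable dynamics, under a known control direction and sufficiently large gains. Kernel adaptation gives asymptotic tracking when the input matrix is known and the uncertainty lies in a reproducing kernel Hilbert space [10].

Less is known when the feedback information is limited. The bang-bang, sampled-data and event-triggered funnel controllers of [11–13] use error bounds that stay away from zero. Data-rate theorems such as [14] concern known plants, and the communication bounds of [15] concern unknown linear plants. To our knowledge, the best convergence rate attainable at a finite bit rate has not been determined for unknown nonlinear plants. DA is well suited to this problem, because the network can be evaluated without any transmission.

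This paper treats the plant class of [4], with locally Lipschitz nonlinearities and a noiseless, delay-free channel. Put

$$
\beta=\max\{n-1,\ (n+1)/2\},\tag{1}
$$

where $n$ is the order of the plant. The contributions are as follows.

1) A new switching DA controller gives the three conclusions of [4, Theorem 1] without the sign of the gain and without bounding functions. The error bound holds from $t=0$, is chosen by the designer, and may tend to zero (Theorem 1).

2) With a sensor that monitors the error continuously, the state error decays as $O((\log^4t/t)^{1/\beta})$ while only $O(t)$ bits are sent up to time $t$, timing information included (Corollary 1).

3) The exponent $1/\beta$ is optimal, even if the encoder knows the plant (Theorem 2). It equals $1,\ 2/3,\ 1/2,\ 1/3,\dots$ for $n=1,2,3,4,\dots$. For $n\ge2$ it exceeds the value $1/n$ suggested by counting network nodes.

Several ingredients are borrowed. The desired error trajectory is taken from [4], and the integral function is a variant of that in [16]. Switching at nested error levels goes back to [17], and adaptation by violated inequalities to Yakubovich [18]. The weight update and its determinant estimate follow the online Newton method [19]. The lower bound is a packing argument in the manner of [20]. The new elements are the inequality extracted from an alarm, the estimate of the effective network size in Lemma 1, and the matching construction in Lemma 3.

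## 2. Preliminaries: Desired Approximation Along a Trajectory

Throughout, $\log$ is to base two, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line.

**Assumption 1.** The reference $y_d$ is of class $C^n$, and $y_d^{(n)}$ is bounded. The desired state $x_d=[y_d,\dots,y_d^{(n-1)}]^T$ stays in $\Omega_d=[-R,R)^n$, where $R$ is a known positive integer.

Fix a depth $J\ge1$ and put $\epsilon=2^{-J}$. For each level $j=0,\dots,J$, partition $\Omega_d$ into half-open cubes of side $2^{-j}$. The network has one node for each cube $Q$ of each level, and its basis vector $S$ consists of the indicator functions of these cubes. Denote the side of $Q$ by $h_Q$ and its center by $\chi_Q$.

Let $F$ be Lipschitz on $\Omega_d$. Put $W^*_{F,Q}=F(\chi_Q)$ at level zero, and $W^*_{F,Q}=F(\chi_Q)-F(\chi_{Q'})$ otherwise, where $Q'$ is the parent of $Q$. The sum $W_F^{*T}S$ telescopes, so that

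$$
|W^*_{F,Q}|\le Ch_Q,\qquad |F-W_F^{*T}S|\le C\epsilon\quad\text{on }\Omega_d,\tag{2}
$$

with $C$ independent of $J$.

The network has of order $\epsilon^{-n}$ nodes. However, $x_d$ cannot remain long in most cubes, because each of its coordinates is the derivative of the preceding one. To measure this effect, define

$$
v_Q=\max\{h_Q,|\chi_{Q,2}|,\dots,|\chi_{Q,n}|\},\qquad
\phi_Q=\frac{h_Q}{v_Q^2},\qquad
D_J=\sum_Q\min\Big\{1,\frac{h_Q^2\phi_Q}{\epsilon^2}\Big\}.
$$

**Lemma 1.** *Under Assumption 1 there is a constant $C$, depending only on $n$, $R$ and $\sup|y_d^{(n)}|$, such that*

*i) in any time interval of length $\ell$, the time spent by $x_d$ in $Q$ is at most $C(1+\ell)\phi_Q$;*

*ii) $D_J\le CJ^22^{\beta J}$.*

**Proof.** i) Write $h=h_Q$ and $v=v_Q$. If $v=h$, then $\phi_Q\ge1$ and the claim is trivial. Otherwise $v=|\chi_{Q,i+1}|>h$ for some $1\le i<n$, and $|x_{d,i+1}|\ge v/2$ whenever $x_d\in Q$.

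The number $A=\max\{R,\sup|y_d^{(n)}|\}$ bounds every $|\dot x_{d,j}|$, and $v\le A$. Divide the interval into at most $1+4A\ell/v$ pieces of length at most $v/(4A)$. On a piece in which $Q$ is visited, $|\dot x_{d,i}|=|x_{d,i+1}|\ge v/4$ throughout. Hence $x_{d,i}$ is monotone there, and the time spent in $Q$ is at most $4h/v$. The total is at most $16A(1+\ell)h/v^2$.

ii) Consider one level, with side $h\ge\epsilon$. If $n=1$, it has $2R/h\le C\epsilon^{-1}$ cubes.

If $n\ge2$, then $\max_{i\ge2}|\chi_{Q,i}|=(l-\frac12)h$ for an integer $1\le l\le R/h$. At most $Ch^{-1}l^{n-2}$ cubes have a given $l$, and they satisfy $v_Q\ge lh/2$. The level thus contributes at most

$$
Ch^{-1}\sum_{l\le R/h}l^{n-2}\min\Big\{1,\frac{h}{l^2\epsilon^2}\Big\}.
$$

For $n=2$, the inequality $\sum_{l\ge1}\min\{1,a^2/l^2\}\le2a$ bounds this by $Ch^{-1/2}\epsilon^{-1}\le C\epsilon^{-3/2}$. For $n\ge3$, it is at most

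$$
C\epsilon^{-2}h^{3-n}\sum_{l\le R/h}l^{-1}\le CJ\epsilon^{1-n}.
$$

Summing over the $J+1$ levels proves the claim. ∎

An exact threshold-crossing time is a real number, and could carry unlimited information. We therefore use triggers that fire at dyadic times. Let $\mu$ be a signal with $\mu(t_0)<a_1<a_2$. The *detector for $\mu$ with band $[a_1,a_2]$*, started at $t_0$, fires at the first $t>t_0$ such that, for some integer $l\ge0$,

$$
4^lt\in\mathbb Z\quad\text{and}\quad\mu(t)\ge a_2-2^{-l}(a_2-a_1).\tag{3}
$$

**Lemma 2.** *Let $\mu$ be $\kappa$-Lipschitz on $[t_0,T]$, and let $l_0\ge0$ be the least integer with $2^{l_0}\ge2\kappa/(a_2-a_1)$. Either (3) never holds on $(t_0,T]$ and $\mu<a_2$ there, or it holds at a first time $t$. In the latter case $4^{l_0+1}t\in\mathbb Z$, $\mu(t)\ge a_1$, and $\mu<a_2$ on $[t_0,t]$.*

**Proof.** Put $a=a_2-2^{-l_0-1}(a_2-a_1)$. Let $t_1$ be the first time at which $\mu=a$, with $t_1=T$ if there is none. On $(t_0,t_1]$, condition (3) requires $l\le l_0+1$. It can thus hold only at finitely many points, all multiples of $4^{-l_0-1}$.

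Suppose $\mu(t_1)=a$. At times in $[t_0,t_1]$ within $4^{-l_0}$ of $t_1$,

$$
\mu\ge a-\kappa4^{-l_0}\ge a_2-2^{-l_0}(a_2-a_1)\ge a_1 .
$$

Since $\mu(t_0)<a_1$, the interval $[t_1-4^{-l_0},t_1]$ lies to the right of $t_0$. It contains a multiple of $4^{-l_0}$, at which (3) holds. ∎

## 3. Adaptive Neural Control Using Desired Approximation and Binary Feedback

Consider the system

$$
\dot x_i=x_{i+1}\quad(1\le i<n),\qquad g(x)\dot x_n=f(x)+u,\qquad y=x_1.\tag{4}
$$

**Assumption 2.** The unknown functions $f$ and $g$ are locally Lipschitz on $\mathbb R^n$, and $g$ has no zeros.

Let $e=x-x_d$ and $e_f=[\Lambda^T\ 1]e$, where $\Lambda=[\lambda_1,\dots,\lambda_{n-1}]^T$. The vector $\Lambda$ and a number $\lambda>0$ are chosen so that all roots of $s^{n-1}+\lambda_{n-1}s^{n-2}+\dots+\lambda_1$ have real part less than $-\lambda$. For $n=1$, $e_f=e_1$ and $\lambda$ is arbitrary.

The sensor observes $e_f$. The controller knows the reference up to the present time, and learns about the plant only from the packets sent by the sensor.

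### 3.1. Desired error trajectory and error envelope

As in [4], take $e_f^*(t)=e_f(0)\zeta(t)$, where $\zeta$ is $C^1$ and nonincreasing, $\zeta(0)=1$, and $\zeta=0$ on $[\Delta,\infty)$. Put $\tilde e_f=e_f-e_f^*$. The objective is $|\tilde e_f|<\delta$, for an envelope $\delta$ chosen by the designer.

**Assumption 3.** The envelope $\delta$ is $C^1$, with $0<\delta\le1/2$ and $-\lambda\delta\le\dot\delta\le0$.

Define

$$
w=\tilde e_f/\delta,\qquad J_\delta(t)=\lfloor\log(1/\delta(t))\rfloor .
$$

Then $w(0)=0$. The ideal input is $u_d=g(x_d)y_d^{(n)}-f(x_d)$. With

$$
Z=\begin{bmatrix}-S(x_d)\\ y_d^{(n)}S(x_d)\end{bmatrix},\qquad W^*=\begin{bmatrix}W_f^*\\ W_g^*\end{bmatrix},
$$

the estimate (2) gives

$$
|u_d-W^{*T}Z|\le C\epsilon.\tag{5}
$$

### 3.2. DA-based control with incremental adaptation

The controller stores an integer gain $m\ge3$, the depth $J$, a counter $k$, the weight estimate $\hat W$, and a gain matrix $\Gamma$. Its guess for the sign of $g$ is $\sigma=(-1)^m$. The sensor keeps copies of $m$, $J$ and $k$.

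A *restart* at time $t$ sets $J=J_\delta(t)$, $\epsilon=2^{-J}$, $k=0$ and $\hat W=0$. It also makes $\Gamma$ diagonal, with both entries belonging to $Q$ equal to

$$
\gamma_Q=\begin{cases}1,& h_Q^2\phi_Q\ge\epsilon^2,\\[2pt] \epsilon^2/(m^3J\phi_Q),&\text{otherwise.}\end{cases}\tag{6}
$$

At $t=0$ we set $m=3$, restart, and enter the tracking mode.

**Tracking mode.** On entry, and every $m^{-2}$ time units thereafter, the sensor sends a *tick*. This is the bit $q=1$ if $w\ge0$, and $q=-1$ otherwise. With $q$ held between ticks, the control law is

$$
u=\hat W^TZ-\sigma m\,\delta(t)\,q.\tag{7}
$$

The mode ends with an *alarm* when the detector for $|w|$ with band $[\frac12,\frac23]$ fires. An alarm takes priority over a simultaneous tick.

**Adaptation.** Let $t$ be the alarm time, $p=\operatorname{sgn}w(t)$, and $t'$ the last time before $t$ at which $|w|=1/4$. Let $\ell$ be $t-t'$ rounded down to a multiple of $\epsilon/m^2$. The sensor sends $(t,p,\ell)$. The first applicable rule below is executed, and the recovery mode is entered.

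(a) If $J_\delta(t)>J$, restart.

(b) If $k\ge2^mJ^32^{\beta J}$, increase $m$ by one and restart.

(c) Otherwise, increase $k$ by one and perform, in this order,

$$
\Phi=\frac{\sigma p}{\epsilon(1+\ell)}\int_{t-\ell}^tZ(s)\,ds,\qquad
\Gamma^{-1}\leftarrow\Gamma^{-1}+\Phi\Phi^T,\qquad
\hat W\leftarrow\Pi\big(\hat W-2m\Gamma\Phi\big).\tag{8}
$$

Here $\Pi$ is the projection onto the box $\{W:\ |W_{f,Q}|,|W_{g,Q}|\le mh_Q\text{ for all }Q\}$, in the norm $(W^T\Gamma^{-1}W)^{1/2}$.

**Recovery mode.** The control law is

$$
u=-\sigma mp,\tag{9}
$$

and two detectors run. The sensor sends the type and the time of the first one to fire.

- The detector for $-|w|$ with band $[-\frac14,-\frac18]$ gives a *release*, and the tracking mode is entered.
- The detector for $|w|$ with band $[1-\frac1m,1-\frac1{m+1}]$ gives an *escalation*. Then $m$ is increased by one, a restart is made, and the recovery mode is entered anew.

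Detectors are started whenever their mode is entered. The interval from such an entry to the next one is called a *phase*. Each packet has a two-bit header giving its type, and integers are sent in a self-delimiting binary code of logarithmic length. Let $N(t)$ be the number of alarms, and $b(t)$ the total number of bits, sent in $[0,t]$.

**Theorem 1.** *Consider system (4) with the controller (6)–(9), under Assumptions 1–3. For every initial state, the closed loop has a unique solution on $[0,\infty)$, with finitely many transmissions in each bounded interval. Moreover:*

1. *the state $x$, the input $u$, the gain $m$, every entry of $\hat W$, and $\|\Gamma\|$ are bounded by $C$;*

2. *for all $t\ge0$,*
$$
|e_f(t)|<|e_f(0)|\zeta(t)+\delta(t),\qquad\|e(t)\|\le C\delta(t);
$$

3. *for all $t>0$,*
$$
\frac1t\int_0^te_1^2\,ds\le\frac{c_2+2c_1e_f^2(0)\Delta}{t}+\frac{2c_1}{t}\int_0^t\delta^2\,ds,
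$$
*where $c_1$ depends only on $\Lambda$, and $c_2$ only on $\Lambda$ and $e(0)$;*

4. *for all $t\ge0$, with $\delta=\delta(t)$,*
$$
N(t)\le C\delta^{-\beta}\log^3\frac1\delta,\qquad
b(t)\le C(1+t)+C\delta^{-\beta}\log^3\frac1\delta\ \log\frac{2+t}{\delta}.
$$

*The constant $C$ depends only on $n,f,g,R,\sup|y_d^{(n)}|,e(0),\Lambda,\lambda,\zeta$ and $\delta(0)$.*

**Proof.** All constants below, including those in $O(\cdot)$, depend only on the data just listed. In particular, they do not depend on $m$ or $J$.

*Step 1: Confinement.* Suppose that $|w|\le1$ on $[0,T]$. Assumption 3 gives $\delta(s)\le\exp(\lambda(t-s))\delta(t)$ for $s\le t$. Since $e_f^*$ vanishes after $\Delta$, it follows that $|e_f^*|+|\dot e_f^*|\le C\delta$. Hence $|e_f|\le C\delta$.

The vector $z=[e_1,\dots,e_{n-1}]^T$ is the state of a linear filter driven by $e_f$, whose poles have real part less than $-\lambda$. Variation of constants gives

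$$
\|e(t)\|\le C\delta(t).\tag{10}
$$

Thus $x$ stays in a fixed ball. On the unit neighborhood of this ball, $f$ and $g$ are bounded and Lipschitz, and $|g|\ge c$. From (4) and (10),

$$
g(x)\dot{\tilde e}_f=f(x)+u+g(x)\big([0\ \Lambda^T]e-y_d^{(n)}-\dot e_f^*\big)=u-u_d+O(\delta).\tag{11}
$$

Exactly one node of each level is active at any time. The box constraint therefore gives $|\hat W^TZ|\le Cm$, and so

$$
|u|\le Cm,\qquad|\dot w|\le Cm/\delta.\tag{12}
$$

Between two transmissions, $u$ is a given bounded measurable function of time. The solution thus exists uniquely as long as $|w|\le1$, and Lemma 2 applies by (12). Induction over the phases now shows the following.

- A tracking phase starts with $|w|\le1/4$, and $|w|<2/3$ throughout. In particular, $t'$ belongs to the phase that the alarm ends.
- A recovery phase starts with $1/2\le|w|<1-1/m$, and $1/8<|w|<1-1/(m+1)$ throughout. In particular, $\operatorname{sgn}w=p$ during recovery.

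Every detector is therefore started below its band. Also, $|w|<1$ and (10)–(12) hold on the whole interval on which the solution is constructed.

Call $m$ *adequate* if $(-1)^m=\operatorname{sgn}g$ and $m\ge m_0$. The integer $m_0\ge3$ will be enlarged finitely many times, depending only on the data. By (2), we may assume that $W^*$ lies in the projection box whenever $m\ge m_0$. Steps 2–4 show that an adequate $m$ is never increased.

*Step 2: The inequality supplied by an alarm.* Let $m$ be adequate, and consider an alarm handled by rule (c). Since $J_\delta$ is nondecreasing, it equals $J$ during the entire preceding tracking phase. Hence $\epsilon/2<\delta\le\epsilon$ there. The error $\tilde W=\hat W-W^*$ is constant in that phase, and $pw\ge1/4$ on $[t',t]$.

Let $\iota=[0,\dots,0,1]^T$ and $\bar x=x-\tilde e_f\iota$. The components of $\bar x$ are $x_1,\dots,x_{n-1}$ and $y_d^{(n-1)}-\Lambda^Tz+e_f^*$. Their derivatives do not contain $u$, so $\|\dot{\bar x}\|\le C$. On $[t',t]$, define the integral function

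$$
V(s)=\int_{\delta(s)/4}^{|\tilde e_f(s)|}\big|g(\bar x(s)+p\rho\,\iota)\big|\,d\rho .
$$

It is Lipschitz and nonnegative, with $V(t')=0$. Since $|w(t)|\ge1/2$, we have $c\epsilon\le V(t)\le C\epsilon$.

We differentiate $V$ almost everywhere. The upper limit contributes $|g(x)|p\dot{\tilde e}_f$. The lower limit contributes $O(\epsilon)$, because $|\dot\delta|\le\lambda\epsilon$. The motion of $\bar x$ also contributes $O(\epsilon)$, because $g$ is Lipschitz and the range of integration has length at most $\epsilon$. Using $|g|=\sigma g$ with (5), (7) and (11), we obtain

$$
\dot V=\sigma p\,\tilde W^TZ-m\delta pq+O(\epsilon).\tag{13}
$$

In particular $|\dot V|\le Cm$. Since $0\le t-\ell-t'\le\epsilon/m^2$, this gives $0\le V(t-\ell)\le C\epsilon/m$.

After time $t'+m^{-2}$ the most recent tick is later than $t'$, so $q=p$. Consequently,

$$
\frac{m\epsilon\ell}{2}-\frac{2\epsilon}{m}\le\int_{t-\ell}^tm\delta pq\,ds\le m\epsilon\ell .
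$$

Integrating (13) over $[t-\ell,t]$ and dividing by $\epsilon$ yields

$$
c-\frac Cm+\Big(\frac m2-C\Big)\ell\ \le\ (1+\ell)\,\tilde W^T\Phi\ \le\ C+(m+C)\ell .
$$

For $m_0$ large enough, it follows that

$$
\frac1m\le\tilde W^T\Phi\le2m.\tag{14}
$$

*Step 3: The number of weight updates.* Let $m$ be adequate, and suppose that $K$ updates have been made since the last restart. Index them by $i=1,\dots,K$, with index $0$ for the values set at the restart. Put

$$
P_i=\Gamma_i^{-1},\qquad L_i=\tilde W_i^TP_i\tilde W_i,\qquad\xi_i=\tilde W_{i-1}^T\Phi_i .
$$

The projection does not increase the $P_i$-distance to $W^*$. Hence (8) gives

$$
L_i\le L_{i-1}+\xi_i^2-4m\xi_i+4m^2\Phi_i^T\Gamma_i\Phi_i .
$$

By (14), $\xi_i^2-4m\xi_i\le-2m\xi_i\le-2$. The formula for a rank-one change of a determinant gives

$$
\Phi_i^T\Gamma_i\Phi_i=1-\frac{\det P_{i-1}}{\det P_i}\le\ln\frac{\det P_i}{\det P_{i-1}} .
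$$

Summing over $i$, we get

$$
2K\le L_0+4m^2\ln\det(\Gamma_0P_K).\tag{15}
$$

From (2) and (6),

$$
L_0\le C\sum_Q\frac{h_Q^2}{\gamma_Q}\le Cm^3JD_J.\tag{16}
$$

To estimate the determinant, let $o_{i,Q}$ be the time spent by $x_d$ in $Q$ during the $i$th integration window in (8), divided by $1+\ell_i$. The two entries of $\Phi_i$ belonging to $Q$ are bounded by $Co_{i,Q}/\epsilon$. Moreover,

$$
o_{i,Q}\le1,\qquad o_{i,Q}\le C\phi_Q,\qquad\sum_Qo_{i,Q}\le J+1,
$$

where the second inequality is Lemma 1 i). Hadamard's inequality, applied to $\Gamma_0^{1/2}P_K\Gamma_0^{1/2}$, gives

$$
\ln\det(\Gamma_0P_K)\le2\sum_Q\ln\Big(1+\frac{C\gamma_Q}{\epsilon^2}\sum_{i=1}^Ko_{i,Q}^2\Big).
$$

At most $D_J$ cubes fall under the first case of (6), and each has a summand of at most $\ln(1+CK\epsilon^{-2})$. For the other cubes we use $\ln(1+a)\le a$ and $\gamma_Qo_{i,Q}^2/\epsilon^2\le Co_{i,Q}/(m^3J)$. Therefore

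$$
\ln\det(\Gamma_0P_K)\le2D_J\ln(1+CK\epsilon^{-2})+CK/m^3.\tag{17}
$$

Rule (b) ensures $K\le2^mJ^32^{\beta J}+1$, so the logarithm on the right is at most $CmJ$. Combining (15)–(17) gives

$$
2K\le Cm^3JD_J+CK/m .
$$

For $m_0$ large enough, the last term is at most $K$, and Lemma 1 ii) yields

$$
K\le Cm^3J^32^{\beta J}<2^mJ^32^{\beta J}.
$$

Thus rule (b) is never executed while $m$ is adequate.

*Step 4: Boundedness of the gain.* In a recovery phase with adequate $m$, (9) and (11) give

$$
\frac{d}{dt}|w|\le\frac1\delta\Big(-\frac{m}{|g(x)|}+C\Big)<0,
$$

again for $m_0$ large enough. The phase starts with $|w|<1-1/m$, so no escalation occurs.

The gain starts at $3$ and increases in unit steps. One of $m_0$ and $m_0+1$ is adequate, and an adequate value is never left. Hence $m\le m_0+1$ at all times.

*Step 5: Conclusions.* Every restart after $t=0$ increases $m$ or $J$, and neither ever decreases. At most $2^mJ^32^{\beta J}+2$ alarms occur while a given pair $(m,J)$ is in force. Summing over $m\le m_0+1$ and $J\le J_\delta(t)$ gives the bound on $N(t)$.

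Up to time $t$ there are at most $N(t)$ releases, at most $m_0$ escalations, and at most $(m_0+1)^2t+N(t)+1$ ticks. Transmissions therefore do not accumulate, and the solution is global.

A tick costs three bits, since its time is known to the controller. By Lemma 2 and (12), the time of any other packet sent in $[0,t]$ is a multiple of $4^{-l}$ for some $l$ with $2^l\le C/\delta(t)$. The duration $\ell\le t$ is a multiple of $\epsilon/m^2$, and $\epsilon\ge\delta(t)$. Each such packet thus costs at most $C\log((2+t)/\delta(t))$ bits. This proves item 4.

Item 2 follows from $|w|<1$ and (10). Item 1 follows from (10), (12), the box constraint, and $0<\Gamma\le\Gamma_0\le R^2I$. Finally, stability of the filter gives $\int_0^te_1^2\le c_1\int_0^te_f^2+c_2$, while item 2 gives $\int_0^te_f^2\le2e_f^2(0)\Delta+2\int_0^t\delta^2$. This proves item 3. ∎

**Remark 1.** Let $B_{e_f}$ be the ultimate bound in [4, Theorem 1]. With a constant envelope $\delta\le\min\{B_{e_f},1/2\}$, Theorem 1 gives the error bounds of that theorem, with the entry time $T=0$ and with no contribution from the initial weight errors. The controller is different, and its input is discontinuous.

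**Remark 2.** No result of [4] is used above. The analysis there relies on the nonnegativity of $\int_0^tg(x(s))\tilde e_f\dot{\tilde e}_f\,ds$, which does not follow from $g>0$ and $\tilde e_f(0)=0$. For the signals $\tilde e_f=\sin s$ and $g(x(s))=2-\sin2s$, this integral equals $-\pi/4$ at $t=\pi$. The function $V$ in Step 2 is integrated over the error rather than over time, and is nonnegative by construction.

**Corollary 1.** *Let the assumptions of Theorem 1 hold.*

*i) If $\inf\delta>0$, the network size is bounded, the weights change only finitely many times, and $b(t)=O(t)$.*

*ii) Let $t_0\ge\max\{\exp(4),1/\lambda\}$ and*

$$
\delta(t)=B\Big(\frac{\ln^4(t+t_0)}{t+t_0}\Big)^{1/\beta},
$$

*with any $B>0$ such that $\delta(0)\le1/2$. Then*

$$
\|e(t)\|=O\big((\log^4t/t)^{1/\beta}\big),\qquad N(t)=O(t/\log t),\qquad b(t)=O(t).
$$

**Proof.** In case i), $J_\delta$ and $N$ are bounded, and so is the number of escalations. In case ii),

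$$
\frac{\dot\delta}{\delta}=\frac{4/\ln(t+t_0)-1}{\beta(t+t_0)}\in[-\lambda,0],
$$

so Assumption 3 holds. Since $\log(1/\delta)=O(\log t)$, the claims follow from items 2 and 4. ∎

**Remark 3.** In case ii) the gain $m$ is eventually constant. The tick rate therefore stays bounded, and the feedback amplitude in (7) tends to zero. The network, however, has up to order $\delta^{-n}$ nodes and may grow without bound. The bit rate is a long-run average that depends on the plant, and no uniform separation of the alarms is claimed.

## 4. Optimality of the Convergence Exponent

Fix the reference and the initial state. A *digital scheme* is any control scheme with the following property. For each positive integer $T$, the input on $[0,T]$ is an integrable function obtained from a binary word, of length $b(T)$, by a decoder that does not depend on the plant. Any plant-dependent information about transmission times must thus be contained in the word.

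The encoder is unrestricted and may know $f$. The decoder may know the entire reference in advance. The controller of Section 3 is a digital scheme.

The lower bound rests on a family of reference arcs, each of which probes a separate part of the nonlinearity.

**Lemma 3.** *There are constants $c,C>0$, depending only on $n$, with the following property. For every sufficiently small $\epsilon>0$, there are $M\ge c\epsilon^{-\beta}$ smooth functions $y_i$ on $[0,1]$, with derivatives of orders $0,\dots,n$ bounded by $C$. There are also $M$ smooth functions $\psi_i:\mathbb R^n\to[0,1]$, with disjoint supports and $\|\nabla\psi_i\|\le1$. The arcs $X_i=[y_i,\dots,y_i^{(n-1)}]^T$ satisfy*

$$
\psi_i(X_j(t))=0\quad(j\ne i,\ 0\le t\le1),\qquad\int_0^1\psi_i(X_i(t))\,dt\ge c\epsilon .
$$

**Proof.** It suffices to find compact sets $\mathcal K_i\subset X_i([0,1])$ such that $X_i$ spends time at least $c$ in $\mathcal K_i$, and every other arc stays at distance at least $\rho=c\epsilon$ from $\mathcal K_i$. Indeed, mollify the indicator of the $\rho/6$-neighborhood of $\mathcal K_i$ at radius $\rho/6$. The result equals one on $\mathcal K_i$, is supported within $\rho/3$ of it, and has gradient at most $C/\epsilon$. Multiplying by a small constant times $\epsilon$ gives $\psi_i$.

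For $n=1$, take the constants $y_i=i\epsilon$, $1\le i\le1/\epsilon$.

For $n\ge3$, let $A_0$ be the matrix of the chain of integrators. Take the arcs $\exp(A_0t)a$, where $a_1=0$ and $a_2,\dots,a_n\in\epsilon\mathbb Z\cap[1,2]$, and let $\mathcal K_i$ be the whole arc. There are at least $c\epsilon^{1-n}$ arcs, and the first component of each increases at rate at least one. Suppose that

$$
\|\exp(A_0t)a-\exp(A_0s)a'\|=r,\qquad t\ge s .
$$

Then $\|\exp(A_0(t-s))a-a'\|\le Cr$. The first component gives $t-s\le Cr$, and hence $\|a-a'\|\le Cr$. For $a\ne a'$ this forces $r\ge c\epsilon$.

For $n=2$, fix a smooth periodic function $\omega$ with $\omega(0)=0$, $|\omega|\le2$, and $|\dot\omega|=1$ wherever $|\omega|\le1$. A triangular wave with rounded corners will do. Take

$$
y_{a,v}(t)=a+\epsilon\,\omega(vt/\epsilon),\qquad a\in4\epsilon\mathbb Z\cap[0,1],\quad v\in\epsilon\mathbb Z\cap[\sqrt\epsilon/2,\sqrt\epsilon].
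$$

There are at least $c\epsilon^{-3/2}$ such functions, and $|\ddot y_{a,v}|\le Cv^2/\epsilon\le C$. Let $\mathcal K_{a,v}$ be the part of the arc where $|x_1-a|\le\epsilon/2$; on it, $|x_2|=v$. For small $\epsilon$ the arc covers at least one period, so it spends time at least $c$ in this set.

An arc with $a'\ne a$ has $|x_1-a|\ge2\epsilon$ throughout. At each point of an arc with $a'=a$ and $v'\ne v$, either $|x_1-a|>\epsilon$ or $|x_2|=v'$. In all cases the distance to $\mathcal K_{a,v}$ is at least $\epsilon/2$. ∎

**Theorem 2.** *Let $\varrho$ be positive and nonincreasing, with $\varrho(t)=o(t^{-1/\beta})$. There is a reference satisfying Assumption 1, with bounds depending only on $n$, for which the following holds. Let $g\equiv1$ and $x(0)=x_d(0)$. For every digital scheme there is a $C^1$ function $f$, with $|f|\le1$ and $\|\nabla f\|\le1$, such that system (4) does not satisfy both*

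$$
b(T)=O(T)\qquad\text{and}\qquad e_f(t)=O(\varrho(t)).\tag{18}
$$

**Proof.** Put $\bar\varrho(t)=\varrho(t/2)+\exp(-\lambda t/2)$, which is nonincreasing and $o(t^{-1/\beta})$. Splitting the convolution integral of the error filter at $t/2$ shows that $e_f=O(\varrho)$ implies $\|e\|=O(\bar\varrho)$.

Apply Lemma 3 at scales $\epsilon_1,\epsilon_2,\dots$, obtaining $M_j$ functions $y_{j,i}$ and $\psi_{j,i}$ at scale $j$. Let $c$ be the constant of that lemma. Since $M_j^{-1/\beta}\le C\epsilon_j$, the scales can be chosen successively so small that

$$
M_{j+1}\ge2M_j,\qquad\frac{2^{j+1}j\,\bar\varrho(M_j)}{c\,\epsilon_j}\le2^{-6j}.\tag{19}
$$

The unit windows

$$
I_{j,i}=[2M_j+2i-2,\ 2M_j+2i-1],\qquad1\le i\le M_j,
$$

lie in $[M_j,4M_j]$. Any two of them, of the same or different scales, are at least one time unit apart. On $I_{j,i}$, let $y_d$ be the translate of $y_{j,i}$. On the adjacent intervals of length $1/2$, join it to zero by Hermite polynomials matching the derivatives of orders $0,\dots,n$. Set $y_d=0$ elsewhere. This reference satisfies Assumption 1.

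Let $\theta_{j,i}$ be independent and uniformly distributed on $[0,1]$, and put

$$
f=\sum_{j\ge1}2^{-j}\sum_{i=1}^{M_j}\theta_{j,i}\psi_{j,i}.
$$

The supports within each scale are disjoint. The series therefore converges in $C^1$, with $|f|\le1$ and $\|\nabla f\|\le1$.

Fix a digital scheme. Let $E_j$ be the event that some word of length at most $4jM_j$ is decoded into an input $u$ on $[0,4M_j]$ satisfying

$$
\Big|\int_{I_{j,i}}\big(f(x_d)+u-y_d^{(n)}\big)\,dt\Big|\le j\,\bar\varrho(M_j),\qquad1\le i\le M_j.\tag{20}
$$

Fix one word, and condition on the coefficients of all scales other than $j$. By Lemma 3, the $i$th integral is then an affine function of $\theta_{j,i}$ alone, with slope at least $2^{-j}c\,\epsilon_j$. By (19), the inequalities (20) confine each of the $M_j$ coefficients to an interval of length at most $2^{-6j}$. There are fewer than $2^{4jM_j+1}$ words, so

$$
\Pr(E_j)\le2^{4jM_j+1}\,2^{-6jM_j}\le2^{1-2j}.
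$$

These bounds sum to $2/3$. Hence there is an $f$ for which no $E_j$ occurs.

Suppose that (18) holds for this $f$. Then $b(4M_j)\le4jM_j$ for all large $j$. We have $\dot e_n=f(x)+u-y_d^{(n)}$ and $|f(x)-f(x_d)|\le\|e\|$. The left side of (20), for the applied input, is therefore at most $3\sup_{I_{j,i}}\|e\|$. This is at most $j\bar\varrho(M_j)$ for all large $j$. Thus $E_j$ occurs, a contradiction. ∎

**Remark 4.** The plants in Theorem 2 satisfy all the assumptions of [4], with the known bounding functions $l_f=\|x-x_d\|$ and $l_g=0$. That additional knowledge therefore does not improve the exponent.

**Corollary 2.** *The supremum of the exponents $\alpha$ for which a digital scheme can ensure $b(T)=O(T)$ and $\|e(t)\|=O(t^{-\alpha})$, for all initial states and all references and plants satisfying Assumptions 1 and 2, equals $1/\beta$.*

**Proof.** Corollary 1 ii) gives every $\alpha<1/\beta$. Theorem 2, with $\varrho(t)=(1+t)^{-\alpha}$, excludes every $\alpha>1/\beta$. ∎

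Funnel and sliding-mode designs dominate the uncertainty, and consequently also reject unknown disturbances that depend on time. The last result shows that no scheme with this property can guarantee a convergence rate at finite bit rate.

**Corollary 3.** *Let $\varrho$ be any positive function decreasing to zero, and let $y_d=0$ and $x(0)=0$. For every digital scheme there is a smooth disturbance $\eta(t)$, bounded together with each of its derivatives, such that (18) fails for the plant $y^{(n)}=\eta(t)+u$.*

**Proof.** Repeat the proof of Theorem 2 with $\eta$ in place of $f$. Replace $\psi_{j,i}$ by the translate to $I_{j,i}$ of one fixed smooth, nonnegative, nonzero function of time supported in $(0,1)$. Its integral replaces $c\,\epsilon_j$ in (19). That condition can then be met by taking the integers $M_j$ large enough, because $\bar\varrho\to0$. The rest of the argument is unchanged. ∎

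## 5. Conclusion

For a chain of integrators with unknown locally Lipschitz nonlinearities and a nonvanishing gain of unknown sign, desired approximation yields global tracking within a prescribed envelope from binary feedback. Over an ideal channel of finite average bit rate, the best guaranteed convergence exponent of the state error is $1/\max\{n-1,(n+1)/2\}$. The upper and lower bounds differ by a factor $(\log t)^{4/\beta}$, and it remains open whether $O(t^{-1/\beta})$ itself can be attained. Measurement noise and transmission delay have not been treated.
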